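# Estimating the Unseen from Many Fingerprints

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $T$ observers each draw $k$ samples from the same distribution on $n$ elements. Each reports only a fingerprint: how many elements were seen once, twice, and so on. We determine, up to constant factors and for every $T$, how large $k$ must be to estimate the histogram or the entropy to a small constant accuracy. For $\log T\le n^{0.3}$ the answer is
$$k=\Theta\left(\frac{n\log n}{\log^2(nT)}\right).$$
For $k$ below a constant fraction of $n$, we also find the optimal dependence on the accuracy.

The square in the denominator comes from the fluctuations of the fingerprints, which our estimator reads through a higher-order Good–Turing identity. In contrast, for Poisson sample sizes and $\log(kT)\le c\sqrt k$, any estimator that first adds the fingerprints together needs $k=\Omega(n/\log(nT))$.

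> *And, departing, leave behind us*
> *Footprints on the sands of time.*
>
> –H. W. Longfellow, from "A Psalm of Life".

## 1 Introduction

What can be learned from many fingerprints that cannot be learned from one? Valiant and Valiant [14] showed that the fingerprint of $O(n/\log n)$ samples determines the histogram of a distribution on $n$ elements, to any constant accuracy in relative earthmover distance. For this purpose, reducing one sample to its fingerprint loses nothing. Reducing several samples to separate fingerprints loses a great deal, since we can no longer tell which elements they share. This is the position of someone who has the frequency tables of several surveys without the species names, or logs whose identifiers are hashed afresh each day.

The obvious course is to add the $T$ fingerprints and treat the sum as the fingerprint of $kT$ samples from $nT$ elements. This suggests that $k\approx n/\log(nT)$ samples per observer are needed.

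We show that one can do better. For $\log T\le n^{0.3}$, the right sample size is $n\log n/\log^2(nT)$. Thus $n^A$ observers save a factor of order $A^2$ in sample size, where adding the fingerprints suggests a factor $A$. The reason is that the covariances of a $k$-sample fingerprint describe the expected fingerprint of $2k$ samples. Its third-order statistics describe that of $3k$ samples, and so on. Repetition therefore lets us measure an expected fingerprint at a sample size that nobody collected. A second gain comes from extrapolating beyond that size.

We prove matching lower bounds for every $T$. The improvement continues until $\log T$ is of order $n^{1/3}$, and then stops.

### 1.1 Historical Background

Inference from fingerprints goes back to the butterfly tables of Fisher, Corbet and Williams [4], and to the Good–Turing estimate of the unseen mass [6]. Good and Toulmin [7] predicted the number of species found on doubling a sample. The best possible horizon for such predictions from $k$ samples has order $k\log k$ [11]; see also [17].

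For one fingerprint, the threshold $n/\log n$ is due to Valiant and Valiant [14, 15]. The dependence on the accuracy was sharpened in [16, 10, 20] for entropy, and in [18, 8] for histograms. We claim nothing new at $T=1$. From [14] we take the plan of our upper bound: solve a linear program, exhibit a feasible point, and compare any solution with the truth by smoothing both.

Raghunathan, Valiant and Zou [12] treat several populations whose labels can be matched. Bi, Schmitzer and Stier [2] study repeated batches with missing pairings in a parametric model. We know of no earlier minimax bounds for repeated unmatched fingerprints.

Our Good–Turing identity has a classical relative. The variance of the number of species in a Poisson sample equals the expected number gained by doubling the sample [5].

Lower bounds through matching power sums appear in [13, 19, 1]. The usual way to make them sharp is to draw the probabilities from moment-matched priors [20]. That argument does not directly tensorize here, because all $T$ samples share one draw from the prior. We instead compare two fixed distributions, as in [15], but need their fingerprint laws to be within distance $o(1/T)$. Our bound uses an orthogonal expansion of the kind applied to permutation mixtures by Han and Niles-Weed [9].

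### 1.2 Definitions and Examples

Logarithms are natural. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide absolute constants, and $\mathrm{poi}(\lambda,j)=e^{-\lambda}\lambda^j/j!$.

**Definition 1.** The *fingerprint* $\mathcal F$ of a sample lists, for each $j\ge1$, the number $\mathcal F(j)$ of elements seen exactly $j$ times. A *$(k,T)$-survey* of a distribution $p$ consists of the fingerprints of $T$ independent $k$-samples from $p$. Their entrywise sum is the *pooled fingerprint*.

**Example 2.** The samples $(a,b,a,c)$ and $(a,d,d,d)$ give the fingerprints $(2,1)$ and $(1,0,1)$, and the pooled fingerprint $(3,1,1)$. The survey does not record that both samples contain $a$.

**Definition 3.** A *generalized histogram* is a probability measure $\nu$ on $(0,1]$, recording how much probability mass lies at each probability value. We identify $p$ with $\sum_i p_i\delta_{p_i}$. The *relative earthmover distance* $R(\nu,\nu')$ of [14] is the least cost of transporting $\nu$ to $\nu'$, at price $|\log(x/y)|$ per unit moved from $x$ to $y$. The *entropy*, *support size* and *unseen mass* are
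$$H(\nu)=-\int\log x\,d\nu,\qquad S(\nu)=\int\frac{d\nu}{x},\qquad U_\nu(t)=\int e^{-tx}\,d\nu .$$

Thus $U_p(t)$ is the probability that a further draw is new after $\mathrm{Poi}(t)$ draws.

**Definition 4.** For a $(k,T)$-survey, put
$$L=\min\{k,\log(kT)\},\qquad \Lambda=\log\frac{ek}{L},\qquad K=\frac{kL^2}{\Lambda}.$$
We call $K$ the *reach* of the survey.

Throughout, $k$ exceeds a sufficiently large absolute constant. Then $1\le\Lambda\le\log k\le L\le k$ and $kL\le K\le k^3$.

**Example 5.** One fingerprint has reach $K\asymp k\log k$. If $\log T\le k^{0.9}$, then $K\asymp k\log^2(kT)/\log k$. If $T\ge e^k/k$, then $K=k^3$.

## 2 Results and Outline

Below, $C$ and $c$ are a sufficiently large and a sufficiently small absolute constant. Our main result says that the reach governs the error.

**Theorem 1.** *Let $k$ be sufficiently large, $T\ge1$, and $Ck\le n\le K$. Over distributions $p$ on $n$ elements, and estimators based on a $(k,T)$-survey,*
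$$\inf_{\hat\nu}\sup_p \mathbb E\,R(\hat\nu,p)\asymp\sqrt{\frac nK},\qquad \inf_{\hat H}\sup_p \mathbb E\,|\hat H-H(p)|\asymp\frac nK .$$
*One linear program, of size polynomial in $kT$, yields a $\hat\nu$ attaining both rates, with $\hat H=H(\hat\nu)$. For $n>K$, both risks are $\Omega(1)$.*

**Corollary 6.** *Fix a sufficiently small $\epsilon>0$. Let $n$ be large in terms of $\epsilon$, let $T\ge1$, and put $\ell=\log(nT)$. The least $k$ for which a $(k,T)$-survey gives the histogram to within $\epsilon$ in $R$, with probability $2/3$, is*
$$\Theta_\epsilon\left(\frac{n\log(2+n/\ell^3)}{\ell^2}+n^{1/3}\right).$$
*The same holds for estimating entropy to within $\epsilon$. It also holds for estimating support size to within $\epsilon n$, when all nonzero probabilities are at least $1/n$.*

The reach is also the horizon to which the discovery of new species can be forecast.

**Theorem 2.** *Let $k$ be sufficiently large and $T\ge1$. There is an estimator based on a $(k,T)$-survey such that, for every discrete distribution $p$ and every $t\ge0$,*
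$$\mathbb E\,|U_{\hat\nu}(t)-U_p(t)|\lesssim\sqrt{(t+k)/K}.$$
*For $t\ge CK$, every estimator of $U_p(t)$ has worst-case expected error $\Omega(1)$.*

Finally, pooling reduces the reach from $kL^2/\Lambda$ to $O(kL)$.

**Theorem 3.** *Let $k$ be sufficiently large, and suppose the $T$ samples have independent $\mathrm{Poi}(k)$ sizes. The upper bounds of Theorems 1 and 2 still hold. If $\log(kT)\le c\sqrt k$ and $n\ge Ck$, then every estimator that sees only the pooled fingerprint has worst-case expected error*
$$\Omega\big(\min\{1,\sqrt{n/(kL)}\}\big)\ \text{ in }R,\qquad \Omega\big(\min\{1,n/(kL)\}\big)\ \text{ for entropy}.$$

### 2.1 Poisson Samples

In a sample of size $\mathrm{Poi}(s)$, the counts are independent, with laws $\mathrm{Poi}(sp_i)$. Let $Y=\sum_j\mathcal F(j)$ be the number of distinct elements seen, and set
$$P(z)=\mathbb E\,(1+z)^Y,\qquad Q(z)=\mathbb E\big[\mathcal F(1)(1+z)^{Y-1}\big].$$
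We write $[z^r]$ for the $r$th Taylor coefficient at zero.

**Proposition 7.** *For every integer $r\ge0$,*
$$U_p\big((r+1)s\big)=\frac1s\,[z^r]\,\frac{(1+z)^rQ(z)}{P(z)}.\tag{1}$$

*Proof.* Put $a_i=1-e^{-sp_i}$. Independence gives
$$P(z)=\prod_i(1+a_iz),\qquad \frac{Q(z)}{P(z)}=\sum_i\frac{sp_ie^{-sp_i}}{1+a_iz}.\tag{2}$$
Now use $[z^r]\,(1+z)^r/(1+az)=\sum_j\binom rj(-a)^j=(1-a)^r$. ∎

For $r=0$ this is the Good–Turing formula $U_p(s)=\mathbb E\mathcal F(1)/s$. For $r=1$ it reads
$$U_p(2s)=\mathrm{Cov}(\mathcal F(1),Y)/s .$$

### 2.2 Outline

The upper bound has two parts. First, a survey lets us use (1) for $r$ up to order $L/\Lambda$. This gives $U_p(t)$ with error $e^{-\Omega(L)}$ for $t$ up to order $kL/\Lambda$. Second, that precision pays for a further extrapolation by a factor $L$.

The lower bound also has two parts. We construct two well-separated distributions whose first $\Theta(L)$ power sums agree. We then show that a common background of equally likely elements masks the remaining difference between their fingerprints.

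Sections 3 and 4 state these four steps and deduce the theorems. The appendices prove the steps.

## 3 The Linear Program

If $\log(kT)>k$, keep only $\lceil e^k/k\rceil$ of the fingerprints. We may thus assume $e^L/k\le T\le e^L$. Put
$$s_0=k/20,\qquad t^*=\lceil L/(100\Lambda)\rceil\,s_0 .$$

A fingerprint can be subsampled by inventing labels for its elements. For any $s\le s_0$, subsample each fingerprint to an independent $\mathrm{Poi}(s)$ size, truncated at $k$. We call the result the *survey at size $s$*. In the model of Theorem 3, we instead keep each observation with probability $s/k$.

**Definition 8.** For integers $1\le t\le t^*$, define $\hat U(t)$ as follows, and clip the result to $[0,1]$.

- If $t\le s_0$, average $s_0^{-1}\sum_j j\mathcal F(j)(1-t/s_0)^{j-1}$ over the survey at size $s_0$.
- If $t>s_0$, put $r=\lceil t/s_0\rceil-1$ and $s=t/(r+1)$. Evaluate the right side of (1), replacing $P,Q$ by their empirical averages $\hat P,\hat Q$ over the survey at size $s$.

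The quotient is always defined near zero, since $\hat P(0)=1$.

**Definition 9.** Let $G=\lceil k^2e^L\rceil$. The linear program asks for a nonnegative measure $\nu$ on $\{1/G,2/G,\dots,1\}$ satisfying:

1. The total mass of $\nu$ is $1$.
2. $S(\nu)\le n$.
3. $\sum_{1\le t\le t^*}|U_\nu(t)-\hat U(t)|/t\le e^{-L/20}$.

With auxiliary variables for the absolute values, the program has $O(k^3T)$ variables and $O(k^2)$ constraints besides nonnegativity.

> **Algorithm: The Estimator.** Compute $\hat U$. Return any solution $\hat\nu$ of the linear program, or $\delta_1$ if there is none.

For Theorem 2 we omit condition 2. For support size we delete the mesh points below $1/n$. The next proposition covers all three versions.

**Proposition 10.** *With probability at least $1-e^{-L/20}$, the program is feasible and every solution $\nu$ satisfies*
$$\sum_{1\le t\le t^*}\frac{|U_\nu(t)-U_p(t)|}{t}\le2e^{-L/20}.\tag{3}$$

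### 3.1 Every Solution Is Close to the Truth

**Proposition 11.** *Suppose that (3) holds. Then $|U_\nu(t)-U_p(t)|\lesssim\sqrt{(t+k)/K}$ for all $t\ge0$. If also $S(\nu),S(p)\le n$, where $n\ge k$, then*
$$R(\nu,p)\lesssim\sqrt{n/K},\qquad |H(\nu)-H(p)|\lesssim n/K .$$

*Proof of the upper bounds in Theorems 1–3.* It remains only to account for the failure event of Proposition 10. In Theorem 1, Jensen's inequality gives $H(\hat\nu),H(p)\le\log n\le3L$. Transporting through $x=1$ then gives $R(\hat\nu,p)\le6L$. In Theorem 2 the loss is at most $1$. The failure event therefore contributes at most $6Le^{-L/20}\lesssim L^{-2}\le k/K$. ∎

## 4 The Lower Bounds

**Definition 12.** A *$D$-gadget* is a pair of multisets $\alpha,\beta$ in $[0,1]$ with equal cardinalities, equal power sums of orders $1,\dots,D$, and sum at most $D/(2c_1)$. Here $c_1\le1/2$ is an absolute constant fixed in Appendix C.

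Given $B>0$ and an integer $1\le J\le c_1/(BD)$, form $p$ from $J$ copies of $B\alpha$, and $q$ from $J$ copies of $B\beta$. In both, divide the remaining mass $\mu\ge1/2$ equally among $M=\lfloor\mu/B\rfloor$ *background* elements. We call $(p,q)$ a *$(D,B)$-matched pair*.

Note that $1/(4B)\le M\le1/B$, and that each background element has probability in $[B,2B]$.

**Proposition 13.** *There are absolute constants $C_0,a_0>0$ with the following property. Let $D\ge C_0$, $BD\le c_1$ and $C_0/B\le n\le\infty$. Put $K'=D^2/B$ and $n'=\min\{n,K'\}$.*

*(a) Some $(D,B)$-matched pair on at most $n$ elements has $R(p,q)\gtrsim\sqrt{n'/K'}$.*

*(b) For each $a\in(0,a_0]$, some such pair has all its nonzero probabilities at least $a/K'$, and satisfies*
$$|S(p)-S(q)|\gtrsim n',\qquad |H(p)-H(q)|\gtrsim\frac{an'}{K'},\qquad |U_p(K'/a)-U_q(K'/a)|\gtrsim\frac{an'}{K'} .$$

**Proposition 14.** *Let $\lambda\ge1$. Let $\alpha,\beta$ be multisets in $[0,\lambda]$ with equal cardinalities, equal first $D$ power sums, and sum $\sigma$. Take independent Poisson counts with means $\alpha$, together with $M\ge1$ further counts of mean $\lambda$. Replacing $\alpha$ by $\beta$ changes the law of their fingerprint by at most*
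$$2^{-D}\exp\big(4\sigma^2e^{9\lambda}/M\big)$$
*in total variation.*

We use the standard two-point bound. If the observations under $p$ and $q$ are within total variation $1/10$, then under one of them any estimator errs by at least half the gap, with probability at least $0.45$.

*Proof of the lower bound in Theorem 1.* We choose $D$ and $B$ so that $K'\asymp K$ and the surveys of every matched pair are within total variation $1/10$. Let $\Lambda_0$ be a large absolute constant.

**Case 1: $\Lambda\le\Lambda_0$.** Here $K\asymp k^3$. Take $D=k$ and $B=c_1/k$. The probability of any $k$-sample fingerprint is a symmetric polynomial of degree $k$, and hence a function of the first $k$ power sums. The two surveys therefore have the same law.

**Case 2: $\Lambda>\Lambda_0$.** Here $e^L=kT$. Take $D=\lceil10L\rceil$ and $B=\Lambda/(40k)$. Since $D/k\lesssim e^{-\Lambda}$, we have $BD\le c_1$.

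In a $\mathrm{Poi}(k)$ sample, the background mean $\lambda$ lies in $[\Lambda/40,\Lambda/20]$, and $M\ge10k/\Lambda$. One gadget has means at most $\lambda$, with total $\sigma\lesssim D\Lambda$. Hence
$$4\sigma^2e^{9\lambda}/M\lesssim D^2\Lambda^3e^{\Lambda/2}/k\lesssim D\Lambda^3e^{-\Lambda/2}.$$
For large $\Lambda_0$, the left side is therefore at most $D/10$.

Exchange the $J\le k$ gadgets one at a time. The other gadgets add an independent fingerprint, which cannot increase the distance. By Proposition 14, each exchange costs at most $2^{-D}e^{D/10}\le e^{-5L}$.

Both laws give probability $\mathrm{poi}(k,k)\ge1/(e\sqrt k)$ to sample size $k$, so conditioning on that size costs a factor of at most $e\sqrt k$. The surveys are thus within distance $T\cdot e\sqrt k\cdot k\,e^{-5L}\le1/10$.

In both cases, $n\ge Ck$ gives $n\ge C_0/B$. Apply Proposition 13 with $a=a_0$. ∎

*Proof of the lower bound in Theorem 2.* Fix $T$, and regard the $K'$ just chosen as a function of $k$. It tends to infinity, and $K'(k+1)\asymp K'(k)$.

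For $t\ge CK$, let $k_1\ge k$ be the largest integer with $K'(k_1)\le a_0t$. Then $a=K'(k_1)/t\asymp1$. Proposition 13(b), with $n=\infty$, gives a pair whose values of $U(t)$ differ by $\Omega(1)$. Their $(k_1,T)$-surveys are within distance $1/10$. By subsampling, so are their $(k,T)$-surveys. ∎

*Proof of Corollary 6.* The pair just constructed has nonzero probabilities at least $1/t$, and support sizes differing by $\Omega(t)$. Take $t=n$. Together with the proof of Theorem 1, this shows that all three tasks are impossible when $n\ge CK$ and $\epsilon$ is small.

All three are possible when $Ck\le n$ and $K/n$ is large in terms of $\epsilon$. For support size, this uses $|S(\nu)-S(p)|\le nR(\nu,p)$ for measures on $[1/n,1]$.

By subsampling, solvability is monotone in $k$, so it remains to solve $K=\Theta_\epsilon(n)$. For $n^{1/4}\le k\le n$ we have $\log(kT)\asymp\ell$. Hence $K\asymp\ell^3\,\Xi(k/\ell)$, where $\Xi(u)=u^3$ for $u\le1$ and $\Xi(u)=u/\log(eu)$ for $u\ge1$. The inverse function satisfies $\Xi^{-1}(v)\asymp v^{1/3}+v\log(2+v)$. This gives the stated formula, which lies between $n^{1/3}$ and $O(n/\log n)$. ∎

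*Proof of the lower bound in Theorem 3.* Take $D=\lceil10L\rceil$ and $B=L/(40k)$. Then $K'\asymp kL$, and $BD\le c_1$ because $L\le c\sqrt k$.

The pooled fingerprint is the fingerprint of independent Poisson counts on $T$ disjoint copies of the domain. Its background has $TM\ge10e^L/L$ elements, of mean $\lambda\in[L/40,L/20]$. One gadget has $\sigma\lesssim L^2$. The exponent in Proposition 14 is thus $O(L^5e^{-L/2})\le D/10$.

Exchanging all $JT\le e^L$ gadgets costs at most $e^{-4L}$. Proposition 13 completes the proof. ∎

## 5 A Final Remark

Valiant and Valiant asked in [14] whether estimators that are linear in the fingerprint can be optimal. For entropy they later showed that they can [16]. With many fingerprints the answer changes. Symmetrizing a linear estimator over the observers does not increase its expected error, and makes it a function of the pooled fingerprint. So, in the setting of Theorem 3 with $n\le kL$, linear entropy estimators lose a factor $\Omega(\log(kT)/\log k)$.

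Our analysis requires that all observers sample from exactly the same histogram, and its constants are far from practical. How much variation between observers can the second logarithm survive?

## References

[1] J. Acharya, A. Orlitsky, A. T. Suresh, H. Tyagi. Estimating Rényi entropy of discrete distributions. arXiv:1408.1000.

[2] H. Bi, B. Schmitzer, T. D. Stier. Density estimation from batched broken random samples. arXiv:2602.09833.

[3] P. Borwein, T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

[4] R. A. Fisher, A. S. Corbet, C. B. Williams. The relation between the number of species and the number of individuals in a random sample of an animal population. *J. Animal Ecology*, 1943.

[5] A. Gnedin, B. Hansen, J. Pitman. Notes on the occupancy problem with infinitely many boxes. *Probability Surveys*, 2007.

[6] I. J. Good. The population frequencies of species and the estimation of population parameters. *Biometrika*, 1953.

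[7] I. J. Good, G. H. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*, 1956.

[8] Y. Han, J. Jiao, T. Weissman. Local moment matching. COLT, 2018.

[9] Y. Han, J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341.

[10] J. Jiao, K. Venkat, Y. Han, T. Weissman. Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inform. Theory*, 2015.

[11] A. Orlitsky, A. T. Suresh, Y. Wu. Optimal prediction of the number of unseen species. *PNAS*, 2016.

[12] A. Raghunathan, G. Valiant, J. Zou. Estimating the unseen from multiple populations. ICML, 2017.

[13] S. Raskhodnikova, D. Ron, A. Shpilka, A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM J. Comput.*, 2009.

[14] G. Valiant, P. Valiant. Estimating the unseen: a sublinear-sample canonical estimator of distributions. ECCC, 2010.

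[15] G. Valiant, P. Valiant. A CLT and tight lower bounds for estimating entropy. ECCC, 2010.

[16] G. Valiant, P. Valiant. The power of linear estimators. FOCS, 2011.

[17] G. Valiant, P. Valiant. Instance optimal learning of discrete distributions. STOC, 2016.

[18] G. Valiant, P. Valiant. Estimating the unseen: improved estimators for entropy and other properties. *J. ACM*, 2017.

[19] P. Valiant. Testing symmetric properties of distributions. *SIAM J. Comput.*, 2011.

[20] Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory*, 2016.

## A A Feasible Point

**Lemma 15.** *For each integer $1\le t\le t^*$, we have $\mathbb E|\hat U(t)-U_p(t)|\lesssim e^{-L/8}$.*

*Proof.* The Chernoff bound gives
$$\Pr[\mathrm{Poi}(s_0)\ge j]\le e^{-k/20}(e/20)^j\qquad(j\ge k).\tag{4}$$
So some subsample size is truncated with probability at most $Te^{-2k}\le e^{-L}$. As the error is at most $1$, we may analyze exact Poisson samples instead. Clipping only reduces the error.

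**Case 1: $t\le s_0$.** Put $y=1-t/s_0$ and $g(j)=jy^{j-1}$, with $g(0)=0$. For $X\sim\mathrm{Poi}(s_0p_i)$, we have $\mathbb Eg(X)=s_0p_ie^{-tp_i}$. Thus the unclipped estimate is unbiased.

The increment $g(j+1)-g(j)=y^j-jy^{j-1}(1-y)$ is a difference of two numbers in $[0,1]$. So $g$ is 1-Lipschitz, and $\mathrm{Var}\,g(X)\le s_0p_i$. The estimate therefore has variance at most $1/(s_0T)\le20e^{-L}$.

**Case 2: $t>s_0$.** Now $1\le r<L/(100\Lambda)$. In particular, $\log k\le\Lambda+\log L\le L/50$.

Consider the disc $|z|\le r/k$, whose radius is at most $1/100$. Since $\sum_i a_i\le s$, equation (2) gives
$$|P(z)|\ge e^{-2sr/k}\ge e^{-r},\qquad |Q(z)/P(z)|\le2s .$$

Let $\mathcal E$ be the maximum of $|\hat P-P|+|\hat Q-Q|$ on the disc. Split each average according to the value of $Y$, and use $\mathcal F(1)\le Y$. This gives
$$\mathbb E\,\mathcal E\le T^{-1/2}\sum_{j\ge0}(1+j)(1+r/k)^j\sqrt{\Pr[Y=j]}\lesssim T^{-1/2}k^2e^r\le e^{-0.44L}.$$
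Here the terms with $j>k$ sum to $O(1)$ by (4), and we used $T^{-1/2}\le\sqrt k\,e^{-L/2}$.

By Markov's inequality, $\mathcal E\le e^{-L/4}$ except with probability $O(e^{-0.19L})$. When this holds, $|\hat P|\ge e^{-r}/2$ on the disc, and
$$\left|\frac{\hat Q}{\hat P}-\frac QP\right|=\frac{|(\hat Q-Q)-(Q/P)(\hat P-P)|}{|\hat P|}\le4s\,e^{r-L/4}.$$
Cauchy's estimate, applied to (1), yields
$$|\hat U(t)-U_p(t)|\le4(2ek/r)^re^{-L/4}.$$
Finally, $r\log(2ek/r)$ increases with $r$ in our range. It is therefore at most
$$\frac{L}{100\Lambda}\big(\Lambda+\log(200\Lambda)\big)\le\frac L8 .\qquad∎$$

*Proof of Proposition 10.* Since $t^*\le k^2$, Lemma 15 gives
$$\mathbb E\sum_{1\le t\le t^*}\frac{|\hat U(t)-U_p(t)|}t\lesssim Le^{-L/8}.$$
So with probability at least $1-e^{-L/20}$, the sum is at most $\frac12e^{-L/20}$. On this event, (3) follows from condition 3 and the triangle inequality.

For feasibility, move the mass at each $p_i$ up to the nearest mesh point. This does not increase $S$. It changes $U(t)$ by at most $t/G$, and hence the sum by at most $t^*/G\le e^{-L}$. ∎

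## B Every Solution Is Close to the Truth

Put $\tau=k/\Lambda\ge1$, so that $K=\tau L^2$. Also put $\kappa=10^{-5}L$ and $\delta=e^{-L/5000}$. We use the coordinate $w=w(x)\in(0,2L]$ defined by
$$\cosh w=1+2\tau(1-e^{-x}),\qquad\text{equivalently}\qquad \sinh^2(w/2)=\tau(1-e^{-x}).$$

### B.1 The Bumps

**Lemma 16.** *If (3) holds, then for real $|\xi|\le\kappa$,*
$$\left|\int\cos(\xi w)\,d(\nu-p)\right|\le\delta/\kappa .$$

*Proof.* The function $v\mapsto\cos(\xi\operatorname{arccosh}v)$ is analytic off $(-\infty,-1]$. Indeed, across $(-1,1)$ the inverse hyperbolic cosine only changes sign, and the singularity at $1$ is removable. The function is bounded by $e^{\pi\kappa}$, because $|\operatorname{Im}\operatorname{arccosh}v|\le\pi$.

Let $\rho=\tau/(1+\tau)$. As a function of $y=e^{-x}$, then, $\cos(\xi w)$ extends analytically off $[1/\rho,\infty)$, with the same bound. Write its Taylor series as $\sum_t b_ty^t$. For $t\ge1$, deforming Cauchy's contour onto the two sides of the slit gives
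$$|b_t|\le\frac{e^{\pi\kappa}}\pi\int_{1/\rho}^\infty y^{-t-1}dy=\frac{e^{\pi\kappa}\rho^t}{\pi t}.$$

The integral in the lemma equals $\sum_{t\ge1}b_t\,(U_\nu(t)-U_p(t))$. The terms with $t\le t^*$ are controlled by (3). For the others, $\rho\le e^{-1/(2\tau)}$ and $t^*\ge\max\{\tau L/2000,\,k/20\}$ give
$$\sum_{t>t^*}\frac{\rho^t}t\le\frac{1+\tau}{t^*}\,\rho^{t^*}\le40e^{-L/4000}.$$
The integral is therefore $O(e^{\pi\kappa-L/4000})$, which is at most $\delta/\kappa$ for large $L$. ∎

Let $Z$ have the Jackson density, proportional to $(\sin(z/4)/z)^4$. This density is even and is $O(\min\{1,z^{-4}\})$. Its characteristic function vanishes outside $[-1,1]$.

Our earthmoving scheme sends the mass at $x$ to $\pm w(x)+Z/\kappa$, with an independent uniform sign. Let $f_\nu$ and $f_p$ be the resulting densities on $\mathbb R$. Fourier inversion with Lemma 16, and the tail bound for $Z$, give
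$$|f_\nu-f_p|\le\delta\ \text{ everywhere},\qquad f_\nu(w)+f_p(w)\lesssim w^{-4}\ \text{ for }|w|\ge4L.\tag{5}$$

**Lemma 17.** *There is an even function $\Gamma$ on $\mathbb R\setminus\{0\}$ with $\Gamma(w(x))=\log x$ and $|\Gamma(w)|\lesssim L+|w|+|\log|w||$. At $w=w(x)$, it satisfies*
$$\mathbb E|\Gamma(w+Z/\kappa)-\Gamma(w)|\lesssim\frac1\kappa\sqrt{1+\frac1{\tau x}},\qquad |\mathbb E\,\Gamma(w+Z/\kappa)-\Gamma(w)|\lesssim\frac1{\kappa^2}\left(1+\frac1{\tau x}\right).$$

*Proof.* Fix a smooth function $\chi$ on $[0,\infty)$ that equals $\log(-\log(1-v)/v)$ on $[0,1-1/e]$ and vanishes for $v\ge1$. With $v(w)=\sinh^2(w/2)/\tau$, set
$$\Gamma(w)=2\log|w|+g(w),\qquad g(w)=2\log\frac{\sinh(w/2)}{w}-\log\tau+\chi(v(w)).$$
Then $\Gamma(w(x))=\log x$. Since $|v'|,|v''|\le v+1/(2\tau)$, the first two derivatives of $g$ are bounded by absolute constants. This gives the growth bound. As $\mathbb EZ=0$ and $\mathbb EZ^2<\infty$, the function $g$ contributes $O(1/\kappa)$ and $O(1/\kappa^2)$ to the two displayed estimates.

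For the logarithm, we claim that every $b>0$ satisfies
$$\mathbb E\big|\log|1+bZ|\big|\lesssim b,\qquad \mathbb E\big|\log|1+bZ|-bZ\big|\lesssim b^2 .$$
Where $|1+bZ|\ge1/2$, the integrands are $O(|bZ|)$ and $O(b^2Z^2)$ respectively. On the remaining interval the logarithm is integrable, and $bZ$ has density $O(\min\{b^{-1},b^3\})$. This proves the claim.

Take $b=1/(\kappa w)$. If $w\le1$, then $w^2\ge\sinh^2(w/2)\ge\tau x/2$. Hence $1+w^{-2}\lesssim1+1/(\tau x)$ in all cases, and the lemma follows. ∎

### B.2 Proof of Proposition 11

Split the real line at $|w|=\delta^{-1/4}$, which exceeds $4L$. Then (5) gives
$$\int(1+|\Gamma|)\,|f_\nu-f_p|\,dw\lesssim\delta^{1/2}\lesssim L^{-2}.\tag{6}$$

Suppose $S(\nu),S(p)\le n$, with $n\ge k$. Under either measure, $1+1/(\tau x)$ has mean at most $2n/\tau$. The second estimate of Lemma 17 and (6) give
$$|H(\nu)-H(p)|\lesssim\frac{n}{\tau\kappa^2}+L^{-2}\lesssim\frac nK .$$

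Next let $\phi$ be 1-Lipschitz with $\phi(0)=0$, so that $|\phi\circ\Gamma|\le|\Gamma|$. The first estimate of Lemma 17, Cauchy–Schwarz and (6) give
$$\left|\int\phi(\log x)\,d(\nu-p)\right|\lesssim\frac{\sqrt{n/\tau}}{\kappa}+L^{-2}\lesssim\sqrt{n/K}.$$
By Kantorovich duality, the supremum of the left side over $\phi$ is $R(\nu,p)$.

Finally, drop the assumption on support size. We have
$$\frac{dx}{dw}=\frac{e^x\sinh w}{2\tau}\lesssim\sqrt{x/\tau}+x .$$
So $e^{-tx}$ is an $O(1+\sqrt{t/\tau})$-Lipschitz function of $w$, bounded by $1$. Extend it evenly, and as a constant beyond $w(1)$. Smoothing changes its integral by $O((1+\sqrt{t/\tau})/\kappa)$. By (6), $|U_\nu(t)-U_p(t)|\lesssim\sqrt{(t+\tau)/K}$, and $\tau\le k$. ∎

## C Building Matched Pairs

We use two classical inequalities [3].

- **Bernstein:** a trigonometric polynomial $g$ of degree $d$ satisfies $\|g'\|_\infty\le d\|g\|_\infty$.
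- **Markov:** an algebraic polynomial $g$ of degree $d$ satisfies $\|g'\|_\infty\le2d^2\|g\|_\infty$ on $[0,1]$.

Write $x(\theta)=\sin^2(\theta/2)$. Polynomials of degree at most $D$ in $x$ are then exactly the cosine polynomials of degree at most $D$ in $\theta$.

### C.1 The Ballast

We alter a large group of light elements, and repair the power sums by slightly moving some other elements, the *ballast*.

Fix $\theta_0\in[0,1]$ and an integer $m\ge1$. Put $N=20D$ and, for $1\le j\le N$,
$$\theta_j=\frac{(j-\frac12)\pi}N,\qquad \omega(\theta)=(1+D|\theta-\theta_0|)^4,\qquad \omega_j=\omega(\theta_j),\qquad m_j=\lceil m/\omega_j\rceil .$$
The ballast consists of $m_j$ copies of $x(\theta_j)$ for each $j$. Summing over $j$ gives
$$\sum_jm_j\lesssim m+D,\qquad \sum_jm_jx(\theta_j)\lesssim D+m(\theta_0^2+D^{-2}).\tag{7}$$

On cosine polynomials of degree at most $D$, modulo constants, use the norm $\|f\|=\max_{[0,\pi]}|f'|/\omega$. Let $\|\cdot\|_*$ be the dual norm. For $u\in\mathbb R^N$, put $|u|=\sum_jm_j\omega_j|u_j|$.

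**Lemma 18.** *There is an absolute constant $\gamma_0>0$ with the following property. Let $A$ be a linear functional with $\|A\|_*\le\gamma_0m/D$. Then some $u$, with $|u|\lesssim\|A\|_*$ and $\max_j|u_j|\le\pi/(4N)$, satisfies*
$$\sum_jm_j\big(f(\theta_j+u_j)-f(\theta_j)\big)=A(f)\qquad\text{for all }f.$$

*Proof.* Let
$$V(\theta)=\Big|\frac1D\sum_{r=0}^{D-1}e^{-r/D+ir\theta}\Big|^4 .$$
This is a cosine polynomial of degree at most $2D$. Summing the geometric series shows that $V(\theta)\asymp(1+D|\theta|)^{-4}$ for $|\theta|\le\pi$.

Suppose $\max_j|u_j|\le\pi/(4N)$. Every point of the circle is then within $\pi/N$ of some $\pm(\theta_j+u_j)$. The polynomial $f'(\theta)V(\theta-\theta_0)$ has degree at most $3D$, and $3D\pi/N<1/2$. By Bernstein's inequality, its maximum modulus is at most twice its maximum modulus on these points.

The function $f'$ is odd. Also, for $\theta\in[0,\pi]$, the point $-\theta$ is no closer to $\theta_0$ on the circle than $\theta$ is. Therefore, for an absolute constant $C_1\ge1$,
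$$\|f\|\le C_1\max_j|f'(\theta_j+u_j)|/\omega_j .$$
By the Hahn–Banach theorem, every functional $E$ can thus be written as
$$E(f)=\sum_jm_jv_jf'(\theta_j+u_j),\qquad |v|\le C_1\|E\|_* .\tag{8}$$

Define the residual $E_u(f)=A(f)-\sum_jm_j(f(\theta_j+u_j)-f(\theta_j))$. Let $u$ minimize the continuous, coercive function
$$\Phi(u)=2C_1\|E_u\|_*+|u| .$$
Then $|u|\le\Phi(0)=2C_1\|A\|_*$. Since $m_j\omega_j\ge m$, the choice $\gamma_0=\pi/(160C_1)$ gives $\max_j|u_j|\le\pi/(4N)$.

If $E_u\ne0$, represent it by a vector $v$ as in (8). As $h\downarrow0$ we have $E_{u+hv}=(1-h)E_u+O(h^2)$, and so
$$\Phi(u+hv)\le\Phi(u)-C_1h\|E_u\|_*+O(h^2).$$
This contradicts minimality. Hence $E_u=0$. ∎

We call the multiset with $m_j$ copies of each $x(\theta_j+u_j)$ the *shifted ballast*.

### C.2 Proof of Proposition 13

Both gadgets below have sum $O(D)$. The implied constant comes from (7) and does not depend on the later choices. This fixes $c_1$.

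**(a)** Let $C_2$ be a large constant, and let $\theta_0$ be the least multiple of $\pi/N$ that is at least $C_2/\sqrt{n'B}$. We have $C_0\le n'B\le D^2$. So, for $C_0\ge4C_2^2$,
$$1/D\le\theta_0\le2C_2/\sqrt{n'B}\le1 .$$

Put $m=\lceil D/\theta_0^2\rceil$ and $h=\gamma_0/(16D)$. The functional $A(f)=m(f(\theta_0+h)-f(\theta_0))$ has norm at most $16mh=\gamma_0m/D$. Apply Lemma 18, and let

- $\alpha$ consist of $m$ copies of $x(\theta_0)$ and the shifted ballast;
- $\beta$ consist of $m$ copies of $x(\theta_0+h)$ and the original ballast.

Their first $D$ power sums agree. By (7), they have $O(m)$ entries and sum $O(D)$.

Take $J=\lfloor c_1/(BD)\rfloor$. The copies use $O(1/(B\theta_0^2))=O(n'/C_2^2)$ elements, which is at most $n/2$ for large $C_2$. The background uses at most $1/B\le n/2$ elements.

The distribution $p$ has mass at least $JmBx(\theta_0)\gtrsim1$ at probability $Bx(\theta_0)$. Every probability of $q$ is either at least $B$, or equal to $Bx(\theta)$ with $|\theta-\theta_0|\ge h$. Since $(\log x(\theta))'=\cot(\theta/2)$, moving this mass costs $\Omega(h/\theta_0)$ per unit. Thus
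$$R(p,q)\gtrsim\frac1{D\theta_0}\gtrsim\sqrt{n'/K'} .$$

**(b)** Take $\theta_0=0$ and $b=a/D^2$. For a small constant $c_2\le c_1$, put
$$m=\min\{D^3,\lfloor c_2n'\rfloor\},\qquad J=\lfloor c_2n'/m\rfloor .$$
Since $n\ge C_0D$ and $K'\ge D^3$, we have $D\le m\le D^3$ for large $C_0$. Also $c_2n'/2\le Jm\le c_2n'$. Either $J=1$ or $J\le c_2K'/D^3$, so in both cases $J\le c_1/(BD)$.

Write $f(\theta)=\Pi(x(\theta))$, and define
$$A(f)=m\big(\Pi(2b)-2\Pi(b)+\Pi(0)\big).$$
To bound $A$, regard $V$ also as a polynomial in $x$. The trigonometric polynomial $f'V=\frac12\Pi'(x)V\sin\theta$ is $O(\|f\|)$, and vanishes at $0$ and $\pi$. Bernstein's inequality gives $|\Pi'V|\lesssim D\|f\|$ on $[0,1]$.

Markov's inequality now gives $|(\Pi'V)'|\lesssim D^3\|f\|$ and $|V'|\lesssim D^2$, with derivatives taken in $x$. On $[0,D^{-2}]$ we have $V\asymp1$, and hence $|\Pi''|\lesssim D^3\|f\|$. It follows that $\|A\|_*\lesssim a^2m/D$.

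For small $a_0$, Lemma 18 applies. Let

- $\alpha$ consist of $2m$ copies of $b$ and the shifted ballast;
- $\beta$ consist of $m$ copies of $2b$, $m$ zeros, and the original ballast.

Again the first $D$ power sums agree, and (7) gives $O(m)$ entries and sum $O(D)$. For small $c_2$, the matched pair uses at most $n$ elements.

For small $a_0$, every ballast entry is at least $x(\pi/(4N))\ge b$. So all nonzero probabilities are at least $Bb=a/K'$, and $S(p)-S(q)=Jm\gtrsim n'$.

Let $\eta(x)$ be either $x\log(D^2x)$ or $xe^{-x/b}$. In both cases $|\eta'(x)|\le1+|\log(D^2x)|$, so
$$\Big|\frac d{d\theta}\eta(x(\theta))\Big|\lesssim\theta\,(1+|\log(D\theta)|)\lesssim\frac{\omega(\theta)}D .$$
The ballast therefore contributes $O(|u|/D)=O(amb)$ to $\sum_\beta\eta-\sum_\alpha\eta$. The other entries contribute $2mb\log2$ and $2mb(e^{-2}-e^{-1})$, respectively. For small $a_0$, the difference has magnitude $\Omega(mb)$.

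Multiplying the two differences by $JB$ gives $H(p)-H(q)$ and $U_q(K'/a)-U_p(K'/a)$. For entropy, this uses the equality of the sums of $\alpha$ and $\beta$. Since $JBmb=aJm/K'\gtrsim an'/K'$, the proof is complete. ∎

## D Fingerprints Against a Background

*Proof of Proposition 14.* Encode the law of a fingerprint by its generating function in variables $u_1,u_2,\dots$, and put $u_0=1$. Let $\|\cdot\|_1$ denote the sum of the absolute values of the coefficients.

One Poisson count of mean $z$ contributes the factor $\varphi(z)=\sum_{j\ge0}\mathrm{poi}(z,j)u_j$. This is an entire function of $z$ with values in $\ell^1$. Define
$$\mathcal G_\alpha(\zeta)=\varphi(\lambda)^M\prod_i\varphi(\zeta\alpha_i),$$
and define $\mathcal G_\beta$ in the same way. We must bound $\frac12\|\mathcal G_\alpha(1)-\mathcal G_\beta(1)\|_1$.

The coefficient of $\zeta^d$ in $\mathcal G_\alpha$ is a symmetric polynomial of degree $d$ in the $\alpha_i$. Hence $\mathcal G_\alpha-\mathcal G_\beta$ vanishes to order at least $D+1$ at zero. We will bound both functions on $|\zeta|=2$ and apply the Schwarz lemma.

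Put
$$\psi_z(j)=\frac{\mathrm{poi}(z,j)-\mathbf 1_{j=0}}{\mathrm{poi}(\lambda,j)}.$$
For $X\sim\mathrm{Poi}(\lambda)$, we have $\mathbb E\psi_z(X)=0$ and $\varphi(z)-1=\mathbb E[u_X\psi_z(X)]$. A direct summation gives
$$\sum_j\frac{|\mathrm{poi}(z,j)|^2}{\mathrm{poi}(\lambda,j)}=e^{|z-\lambda|^2/\lambda}.$$
Thus $\|\psi_z\|_2\le2e^{9\lambda/2}$ for $|z|\le2\lambda$, where the norm is that of $L^2(\mathrm{Poi}(\lambda))$. Since $\psi_0=0$ and $\lambda\ge1$, the Schwarz lemma improves this to
$$\|\psi_z\|_2\le|z|\,e^{9\lambda/2}\qquad(|z|\le2\lambda).\tag{9}$$

Expand $\mathcal G_\alpha$ by writing each $\varphi(\zeta\alpha_i)$ as $1+(\varphi(\zeta\alpha_i)-1)$. A term with $r$ nontrivial factors, at arguments $z_1,\dots,z_r$, equals
$$\mathbb E\Big[\prod_{l=1}^{M+r}u_{X_l}\cdot\prod_{l=1}^r\psi_{z_l}(X_l)\Big],$$
where $X_1,\dots,X_{M+r}$ are independent $\mathrm{Poi}(\lambda)$ variables.

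The first product is symmetric in the $X_l$. We may therefore replace the second by the average of $\prod_l\psi_{z_l}(X_{i_l})$ over all $i_1<\dots<i_r$. These $\binom{M+r}r$ random variables are orthogonal, because each $\psi_z$ has mean zero. By Cauchy–Schwarz, the term has $\ell^1$ norm at most
$$\binom{M+r}r^{-1/2}\prod_l\|\psi_{z_l}\|_2\le\sqrt{\frac{r!}{M^r}}\,\prod_l\|\psi_{z_l}\|_2 .$$

Now let $|\zeta|=2$ and $y=2\sigma e^{9\lambda/2}/\sqrt M$. The $r$th elementary symmetric function of the $\alpha_i$ is at most $\sigma^r/r!$. Summing the terms, and using (9) and Cauchy–Schwarz, gives
$$\|\mathcal G_\alpha(\zeta)\|_1\le\sum_{r\ge0}\frac{y^r}{\sqrt{r!}}\le\Big(\sum_r2^{-r}\Big)^{1/2}\Big(\sum_r\frac{(2y^2)^r}{r!}\Big)^{1/2}=\sqrt2\,e^{y^2}.$$
The same bound holds for $\mathcal G_\beta$. By the Schwarz lemma,
$$\tfrac12\|\mathcal G_\alpha(1)-\mathcal G_\beta(1)\|_1\le2^{-(D+1)}\sqrt2\,e^{y^2}\le2^{-D}\exp\big(4\sigma^2e^{9\lambda}/M\big).\qquad∎$$
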